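# How Far Can a Fixed Buffering Time Be Improved? Band Occupancy and Waiting Time on Long Full-duplex Routes

Claude

*Autonomous unpublished manuscript*

**Abstract**

A buffering time lowers the band occupancy of a full-duplex system by making transmissions coincide. We determine how far a fixed buffering time can be improved when routes are long. We assume Poisson traffic, equal packet lengths, a down-link load at least as large as the up-link load, and non-interfering links in one band, which is occupied whenever any node transmits. To first order in the route length, no schedule with occupancy at most $\beta$ saves more than a fraction $(1-\beta)^2/2$ of the mean waiting time, even if it knows all future arrivals. This fraction is best possible. A fixed buffering time is asymptotically optimal if and only if the normalized route length $H$ satisfies $\mathrm E[\sin\omega H]\ge0$ for every $\omega>0$. The condition holds for terminals spread uniformly along a line and fails for terminals spread uniformly over a disc. When every route has $n$ hops, we give the optimal mean waiting time in closed form, up to $O(\sqrt n)$, at every occupancy strictly between the down-link load and one. Alternating between two buffering times attains it.

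## I. Introduction

Full-duplex transmissions release the band to other users only when they overlap. Kobayashi, Saruwatari, and Watanabe [1] proposed creating overlaps by waiting for a fixed *buffering time* before transmitting. For an access point (AP) and a user terminal with Poisson traffic, they bounded the resulting band occupancy and mean waiting time. Their bounds describe this strategy and do not limit what other strategies can achieve.

Optimal waiting has been studied for the related problem of network coding at one relay. He and Yener [2] showed that minimum energy requires unbounded delay under balanced traffic. Zeng and Chen [3] derived an optimal delay–energy curve for instantaneous transmissions, and Hsu et al. [4] proved that queue-length thresholds are optimal in slotted time. In these optimality results, a packet is delayed at only one place.

Full-duplex relays provide another source of overlap, since successive hops can be active together [5], [6]. Multihop sleep scheduling [7] also trades activity against delay, but it limits the active time of each node. Band occupancy measures the *union* of the active times.

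On a long route, the best choice of this union need not be regular. Suppose that traffic is very light, routes have $n$ hops, and the band may be used half of the time. With a buffering time of one packet length, delivery takes about $2n$. Now let the network work for $n$ time units and rest for $n$ time units in turn. A packet arriving during work still takes about $2n$, but one arriving during rest takes $1.5n$ on average. The mean falls to $1.75n$ at the same occupancy.

We determine when such gains exist and how large they can be. The model is the multihop extension of [1] given in Section II. The results concern long routes and make no new claim about a single link.

- **The limit of improvement.** Asymptotically, no schedule saves more than a fraction $(1-\beta)^2/2$ of the waiting time of a fixed buffering time (Theorem 1). The largest possible improvement factor is therefore 2. Both constants are best possible.
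- **An exact criterion.** A fixed buffering time is asymptotically optimal exactly when the sine transform of the route length is nonnegative (Theorem 2). The criterion does not involve the load or the occupancy.
- **The optimal trade-off for equal routes.** We prove a closed-form lower bound and give a strategy that meets it up to $O(\sqrt n)$ (Theorem 3).
- **Interference.** For one-way traffic on a chain, these theorems extend to half-duplex relays and to any fixed reuse distance (Theorem 4).

The lower bounds allow asynchronous transmissions and knowledge of the future. The strategies use neither.

Theorem 3 rests on an inequality for close pairs (Lemma 6). Its nearest precedent known to us is the bound of Antoniuk, Dudek, and Ruciński [8] on monochromatic edges in two-colored powers of paths, which also uses rearrangement into long runs. We need prescribed color densities, and give a proof by counting cyclic sign changes, a device from monotone feedback systems [9]. Theorem 2 parallels the Fourier criterion for clustering of soft particles [10].

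Section II defines the model. Sections III and IV treat band occupancy and mean waiting time. Section V evaluates the formulas, and Section VI concludes.

## II. System Model

The network is a tree of depth $n$ rooted at the AP. Down-link packets arrive at the AP at rate $\rho$. Up-link packets arrive at the terminals at total rate $\rho_{\rm UT}\in[0,\rho]$. The two streams are independent Poisson processes. The terminal of a packet is $h=\lceil nH\rceil$ hops from the AP, where $H\in(0,1]$ is drawn independently for each packet from a law that does not depend on $n$.

A hop takes one time unit and must end before the packet's next hop begins. In each direction, a node can send one packet and receive one packet at a time. Except in Theorem 4, links do not otherwise interfere.

Let $U(t)$ be the amount of time in $[0,t]$ during which some node transmits. The *band occupancy* is $\limsup_{T\to\infty}U(T)/T$. It is the fraction of time lost to an outside system that must avoid the whole network.

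A packet's *waiting time* runs from its arrival to the end of its last hop. The mean waiting time of a direction is the upper limit of the average over its packets, taken in order of arrival. We write $W$ for the larger of the two means, or for the down-link mean if $\rho_{\rm UT}=0$.

Throughout, we fix an occupancy budget $\beta$ with
$$0<\rho<\beta<1.$$
Constants in $O(\cdot)$ may depend on every parameter except $n$, unless the limit is taken over the time horizon. We compare three systems.

**1) Ideal Full-duplex Communication with Arbitrary Scheduling.** Transmissions may start at any time, and the schedule may depend on all past and future arrivals. Let $W_n^*$ be the infimum of the numbers $w$ for which some strategy has occupancy at most $\beta$ and $W\le w$ almost surely.

**2) Practical Full-duplex Communication with Fixed Buffering Time.** Transmissions start simultaneously, in *rounds*. Round $i$ starts at $t_i=i(1+\tau)$, so a buffering time $\tau$ separates consecutive rounds. This is our network version of the strategy of [1]. Packets follow Algorithm 1, and an empty round does not occupy the band. Let $W_n^{\rm fix}$ be the corresponding infimum over $\tau\ge0$.

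**Algorithm 1** Operation for a packet with $h$ hops arriving in $(t_{i-1},t_i]$

```
Request round i (down-link) or round i+h-1 (up-link) at the AP
Reserve the first round, from the requested one on,
    that is still free in this direction
Let D be the reserved round minus the requested round
Make one hop in each of the rounds i+D, ..., i+D+h-1
```

Packets moving in the same direction are always at different depths, so the schedule is feasible.

**3) Practical Full-duplex Communication with Periodic Buffering Time.** A *profile* is a measurable periodic function $f:\mathbb R\to[1,1/\rho]$ with mean $1/\beta$. If its period is $P$, put $n'=\lceil nP\rceil/P=n+O(1)$ and
$$t_i=\int_0^i f(s/n')\,ds.$$
The gaps $t_i-t_{i-1}$ are periodic and lie in $[1,1/\rho]$. Packets again follow Algorithm 1. The constant profile gives the fixed buffering time $1/\beta-1$.

## III. Band Occupancy

We first bound the occupancy of the practical systems. We then derive what the budget implies for an arbitrary schedule.

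**Lemma 1 (Band Occupancy in Practical Full-duplex Communication):** *Every profile gives occupancy at most $\beta$. A fixed buffering time $\tau$ almost surely gives occupancy at least $(1-e^{-\rho n\mathrm E[H]})/(1+\tau)$.*

*Proof:* Under a profile, rounds have rate $\beta$.

For the second claim, suppose that a down-link packet with $h$ hops requests a round in $[j-h+1,j]$. Either it moves in round $j$, or another packet has reserved round $j$. In both cases round $j$ is used. For $j\ge n$, the number of such packets is Poisson with mean $\rho(1+\tau)\mathrm E[h]\ge\rho n\mathrm E[H]$. These counts are stationary and finitely dependent, so the strong law of large numbers applies. ■

A packet cannot complete $nx$ hops until $U$ has grown by $nx$. We therefore consider
$$Q_T(x)=\text{area of }\{(a,a')\in[0,T]^2:\ |U(a)-U(a')|<nx\}.$$

**Lemma 2 (Consequences of the Occupancy Budget):** *Consider any schedule with occupancy at most $\beta$.*

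*(a) $Q_T(1)\le C_H\,\mathrm E[Q_T(H)]$, where $C_H$ depends only on the law of $H$ and the expectation is over $H$ alone.*

*(b) We have*
$$\liminf_{T\to\infty}\frac{\mathrm E[Q_T(H)]}{2T}\ge\frac{n\mathrm E[H]}{\beta}\left(1-\frac{(1-\beta)^2}{2}\right).$$

*(c) If $\mathrm E[\sin\omega H]\ge0$ for all $\omega>0$, this lower limit is at least $n\mathrm E[H]/\beta$.*

*Proof:* Put $S=U(T)$. Let $\mu$ be the image under $U$ of Lebesgue measure on $[0,T]$. It has mass $T$, is supported on $[0,S]$, and satisfies
$$Q_T(x)=(\mu\otimes\mu)\{|s-s'|<nx\}.$$

(a) Let $m>0$ be a median of $H$. Divide the line into half-open cells of length $nm$, with masses $\mu_j$. Then $Q_T(m)\ge\sum_j\mu_j^2$. Using $2\mu_i\mu_j\le\mu_i^2+\mu_j^2$, we also get $Q_T(1)\le(2\lceil1/m\rceil+1)\sum_j\mu_j^2$. Finally, $\mathrm E[Q_T(H)]\ge Q_T(m)/2$.

(b) It suffices to consider sequences of horizons along which $\mathrm E[Q_T(H)]=O(T)$. By (a), every interval of length $n$ then has mass $O(\sqrt T)$.

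The measure $\mu$ is the sum of Lebesgue measure on $[0,S]$ and the image $\mu'$ of the idle time, which has mass $T-S$. For $x\le1$, at most $(S+n)/(nx)$ cells of length $nx$ cover $[0,S]$. Expand $\mu\otimes\mu$ and apply the Cauchy–Schwarz inequality to the $\mu'$-masses of these cells. Uniformly in $x\in(0,1]$,
$$Q_T(x)\ge 2nxS+4nx(T-S)+nx\frac{(T-S)^2}{S+n}-O(\sqrt T).$$
The error accounts for mass within distance $n$ of the endpoints. With $b=S/T$, this gives
$$\frac{\mathrm E[Q_T(H)]}{2T}\ge n\mathrm E[H]\left(2-b+\frac{(1-b)^2}{2(b+n/T)}\right)-o(1).$$
The bracket decreases in $b\in[0,1]$, and $\limsup b\le\beta$. Its limit at $b=\beta$ is $(1-(1-\beta)^2/2)/\beta$.

(c) The kernel $K(x)=\mathrm P\{H>|x|\}$ is bounded and integrable. Its Fourier transform is $2\mathrm E[\sin\omega H]/\omega\ge0$. By Fejér summation and monotone convergence, the transform is integrable. Hence $K$ agrees almost everywhere with a continuous positive-definite function. The agreement holds everywhere, because $K$ is even and right-continuous on $[0,\infty)$.

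Thus the form $\langle\mu,\nu\rangle=\iint K((s-s')/n)\,d\mu(s)\,d\nu(s')$ is positive semidefinite. For Lebesgue measure $\nu$ on $[-n,S+n]$,
$$\langle\mu,\nu\rangle=2n\mathrm E[H]\,T,\qquad \langle\nu,\nu\rangle\le2n\mathrm E[H](S+2n).$$
The Cauchy–Schwarz inequality gives
$$\mathrm E[Q_T(H)]=\langle\mu,\mu\rangle\ge\frac{2n\mathrm E[H]\,T^2}{S+2n},$$
and the claim follows. ■

## IV. Mean Waiting Time

We begin with the practical systems. For a profile $f$ of period $P$, define
$$\Phi(f)=\frac{\beta}{P}\int_0^P f(s)\,\mathrm E\!\left[\int_0^H f(s+u)\,du\right]ds.$$

**Lemma 3 (Mean Waiting Time under Practical Full-duplex Communication):** *Every profile $f$ gives $W\le n\Phi(f)+O(\sqrt n)$ almost surely. Moreover,*
$$W_n^{\rm fix}=\frac{n\mathrm E[H]}{\beta}+O(\sqrt n).\tag{1}$$

*Proof:* See Appendix A. ■

For the lower bounds, we select packets whose arrival times are nearly periodic. The selection does not depend on the schedule. This is why the bounds hold even when the future is known.

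**Lemma 4 (Selection of Nearly Periodic Arrivals):** *Consider a Poisson process of rate $\lambda$. Let $0<\eta<1$ and $p=1/((1-\eta)\lambda)$. Put $c_0=0$, and let $c_i$ be the first arrival after $\max(ip,c_{i-1})$. Almost surely, $c_k=kp+o(k)$ and*
$$\lim_{k\to\infty}\frac1k\sum_{i\le k}(c_i-ip)\le\frac1{\eta\lambda}.$$

*Proof:* By memorylessness, the $c_i$ are the departure times of a stable D/M/1 queue with interarrival time $p$ and service rate $\lambda$. Kingman's inequality [11] bounds the mean queueing time of a stable GI/G/1 queue by the sum of the interarrival and service variances, divided by twice the difference of their means. The mean sojourn time is therefore at most
$$\frac1\lambda+\frac{1-\eta}{2\eta\lambda}\le\frac1{\eta\lambda}.$$
The sample averages converge to this mean by regeneration. Their convergence also gives $c_k-kp=o(k)$. ■

**Lemma 5 (A Lower Bound for Arbitrary Scheduling):** *For each integer $L>\max(C_H,1)$ there is a constant $C_L$, independent of $n$, such that almost surely every schedule satisfies*
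$$W\ge\left(1-\frac1L\right)\left(1-\frac{C_H}L\right)\liminf_{T\to\infty}\frac{\mathrm E[Q_T(H)]}{2T}-C_L.$$

*Proof:* Assume $W<\infty$. Generate $H$ as $q(V)$, where $q$ is its quantile function and $V$ is uniform on $(0,1]$. For $1\le j<L$, let class $j$ consist of the down-link packets with $V\in(j/L,(j+1)/L]$. These packets have at least $nx_j$ hops, where $x_j=q(j/L)$.

Apply Lemma 4 to each class with $\lambda=\rho/L$ and $\eta=1/L$. Take $T=kp$, and let $d_{ji}$ be the delivery time of the $i$-th selected packet of class $j$.

Suppose that $a\in((i-1)p,ip]$, $a'>a$, and $U(a')-U(a)<nx_j$. Since $U(d_{ji})\ge U(ip)+nx_j$, we have $a'<d_{ji}$. Integrating over $a$ gives
$$\tfrac12Q_T(x_j)\le p\sum_{i\le k}(d_{ji}-ip+p).\tag{2}$$

All these selected packets are among the first $\rho T+o(k)=Lk/(1-\eta)+o(k)$ down-link arrivals. Lemma 4 therefore yields
$$\frac1{Lk}\sum_{j<L}\sum_{i\le k}(d_{ji}-ip)\le\frac W{1-\eta}+\frac{L^2}\rho+o(1).\tag{3}$$

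Finally, $Q_T$ is nondecreasing, and the proof of Lemma 2(a) applies to any schedule. Thus
$$\frac1L\sum_{j<L}Q_T(x_j)\ge\mathrm E[Q_T(H)]-\frac{Q_T(1)}L\ge\left(1-\frac{C_H}L\right)\mathrm E[Q_T(H)].$$
Combining this with (2) and (3) proves the claim with $C_L=p+L^2/\rho$. ■

By (1), the ratio in the next two theorems is asymptotically equal to $W_n^*/W_n^{\rm fix}$.

**Theorem 1 (The Limit of Improvement over a Fixed Buffering Time):** *For every law of $H$ on $(0,1]$ and all $0<\rho<\beta<1$,*
$$1-\frac{(1-\beta)^2}2\le\liminf_{n\to\infty}\frac{\beta W_n^*}{n\mathrm E[H]}\le\limsup_{n\to\infty}\frac{\beta W_n^*}{n\mathrm E[H]}\le1.$$

*Proof:* The upper bound is Lemma 3 for the constant profile. For the lower bound, insert Lemma 2(b) in Lemma 5, let $n\to\infty$, and then let $L\to\infty$. ■

**Theorem 2 (Optimality Criterion for a Fixed Buffering Time):** *Let $0<\rho<\beta<1$. If*
$$\mathrm E[\sin\omega H]\ge0\quad\text{for all }\omega>0,\tag{4}$$
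*then $\beta W_n^*/(n\mathrm E[H])\to1$. Otherwise, the upper limit of this ratio is less than 1, and a periodic buffering time achieves a strict first-order improvement.*

*Proof:* Under (4), repeat the proof of Theorem 1 with Lemma 2(c).

Otherwise, choose $\omega>0$ with $\mathrm E[\sin\omega H]<0$. Put $c=\min(1/\beta-1,\,1/\rho-1/\beta)>0$. Then $f(s)=1/\beta+c\cos\omega s$ is a profile. The average of $f(s)f(s+u)$ over $s$ is $\beta^{-2}+(c^2/2)\cos\omega u$, so
$$\Phi(f)=\frac{\mathrm E[H]}\beta+\frac{\beta c^2}{2\omega}\,\mathrm E[\sin\omega H]<\frac{\mathrm E[H]}\beta.$$
Lemma 3 completes the proof. ■

We now let all routes have $n$ hops. The exact answer depends on the capacity of the AP, which the preceding lower bounds did not use. It follows from the next inequality.

**Lemma 6 (A Lower Bound on Close Pairs):** *Let $g:[0,S]\to[0,1]$ be measurable. Put $G=\int_0^S g$ and $G'=S-G$. For every $\ell>0$,*
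$$\iint_{0<s'-s<\ell}g(s)g(s')\,ds\,ds'\ge\ell\left(\sqrt{G^2+G'^2}-G'\right)-\ell^2.$$

*Proof:* See Appendix B. ■

**Theorem 3 (Optimal Mean Waiting Time for Equal Routes):** *Let $H\equiv1$ and $0<\rho<\beta<1$. Put $X=1-\beta$, $Y=\beta/\rho-1$, and $R=\sqrt{X^2+Y^2}$. Then*
$$W_n^*=nF(\rho,\beta)+O(\sqrt n),\qquad F(\rho,\beta)=2-\beta+\left(\frac1\rho-1\right)(R-Y).\tag{5}$$
*This is attained by alternating between $nX/R+O(1)$ rounds with buffering time $1/\rho-1$ and $nY/R+O(1)$ rounds with buffering time zero. At most one intermediate buffering time occurs at each switch.*

*Proof:* **Upper bound.** Put $\alpha=X/R$ and $\gamma=Y/R$. Then $\alpha^2+\gamma^2=1$ and $\alpha+\gamma\ge1$. Let $g$ alternate between the value 1 on intervals of length $\alpha$ and the value 0 on intervals of length $\gamma$. Put $a=1/\rho-1$. Since $\alpha+\gamma=\beta a/R$, the function $f=1+ag$ has mean $1/\beta$ and is a profile.

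Per period, pairs in the support of $g$ with $0<s'-s<1$ have area $\alpha^2/2$ within an interval and $(1-\gamma)^2/2$ across a gap. The total is $1-\gamma$. Hence
$$\Phi(f)=\beta\left(1+\frac{2a\alpha+a^2(1-\gamma)}{\alpha+\gamma}\right)=\beta+2X+a(R-Y)=F(\rho,\beta).$$
Lemma 3 gives the upper bound.

**Lower bound.** Take $n$ large, and consider a schedule with occupancy at most $\beta$ and $W<\infty$. Apply Lemma 4 to the down-link stream with $\eta=n^{-1/2}$, so that $p=1/((1-\eta)\rho)>1$. Let $d_i$ be the delivery time of the $i$-th selected packet, and put $\Sigma_k=\sum_{i\le k}(d_i-ip)$. As in (3),
$$\limsup_{k\to\infty}\frac{\Sigma_k}k\le\frac W{1-\eta}+\frac1{\eta\rho}.\tag{6}$$

First, we bound $\Sigma_k$ by a count of close pairs. Define
$$u_i=U(ip),\qquad v_0=0,\qquad v_i=\max(u_i,\,v_{i-1}+1).$$
Because $u_i-u_{i-1}\le p$, all increments of $v$ lie in $[1,p]$.

Relabel the first $k$ selected packets in the order in which they leave the AP. This does not change $\Sigma_k$. Packet $i$ cannot start before time $ip$, and the AP sends one packet at a time. By induction, $U\ge v_i$ when packet $i$ completes its first hop. Consequently,
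$$U(d_i)\ge v_i+n-1.\tag{7}$$
Let $N_i$ count the indices $j\in(i,k]$ with $v_j-v_i<n-1$. For each such $j$, we have $U(jp)\le v_j<U(d_i)$, and so $jp<d_i$. It follows that
$$d_i-ip\ge pN_i.\tag{8}$$

Second, we bound $S=v_k$. At least $(v_k-u_k)/p$ indices $i\le k$ satisfy $v_i>u_k$. By (7), each has $d_i-ip>(k-i)p$. Since $\Sigma_k=O(k)$, there are only $O(\sqrt k)$ such indices. Therefore $b=S/(kp)$ satisfies
$$1/p\le b\le1,\qquad \limsup_{k\to\infty}b\le\beta.\tag{9}$$

Third, we apply Lemma 6. Define $f=p/(v_i-v_{i-1})$ on the cell $(v_{i-1},v_i]$. Then $1\le f\le p$, and $f$ has integral $p$ on each cell. Put $\ell=n-1-p$. If points of cells $i<j$ are less than $\ell$ apart, then $v_j-v_i<n-1$. By (8),
$$\iint_{0<s'-s<\ell}f(s)f(s')\le p^2\left(\sum_iN_i+\frac k2\right)\le p\Sigma_k+\frac{p^2k}2.\tag{10}$$

Write $f=1+(p-1)g$. In the notation of Lemma 6,
$$(p-1)G=kp(1-b),\qquad (p-1)G'=kp(bp-1).$$
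Over the region in (10), the integral of 1 is at least $\ell S-\ell^2$. The integrals of $g(s)$ and of $g(s')$ are each at least $\ell G-\ell^2$. By Lemma 6, the left side of (10) is thus at least
$$\ell\left[S+2(p-1)G+(p-1)^2\left(\sqrt{G^2+G'^2}-G'\right)\right]-p^2\ell^2=\ell kp\,F(1/p,b)-p^2\ell^2.$$

The function $F$ decreases in its second argument, because $\sqrt{X^2+Y^2}-Y$ increases in $X$ and decreases in $Y$. Letting $k\to\infty$ and using (6), (9), and (10), we obtain
$$\frac W{1-\eta}+\frac1{\eta\rho}\ge(n-1-p)\,F\big((1-\eta)\rho,\beta\big)-\frac p2.$$
Since $F(\cdot,\beta)$ is smooth near $\rho$ and $\eta=n^{-1/2}$, this gives $W\ge nF(\rho,\beta)-O(\sqrt n)$. ■

*Remark 1:* As $\rho\to0$, we have $(1/\rho-1)(R-Y)\to(1-\beta)^2/(2\beta)$. Hence $\beta F(\rho,\beta)\to1-(1-\beta)^2/2$. For each $\beta$, the lower bound in Theorem 1 is therefore the best one valid for all loads and route laws. Letting $\beta\to0$ next shows that the factor 2 is best possible.

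Finally, we allow interference. A chain has *reuse distance* $r$ if two links may be active together exactly when their indices differ by at least $r$. Half-duplex relays without further interference correspond to $r=2$.

**Theorem 4 (Chains with Interference):** *Consider a chain with down-link traffic only, a fixed integer reuse distance $r\ge1$, and $0<r\rho<\beta<1$. Theorems 1–3 hold with $\rho$ replaced by $r\rho$.*

*Proof:* For the upper bounds, use profiles with values in $[1,1/(r\rho)]$, and let packets reserve only rounds that are multiples of $r$. Moving packets are then at least $r$ hops apart. Round each request up to a multiple of $r$. The request counts are independent Poisson variables with means at most 1 and long-run mean $r\rho/\beta<1$. The bound $W\le n\Phi(f)+O(\sqrt n)$ follows as in Appendix A.

Lemmas 2 and 5 hold unchanged, so only the lower bound of Theorem 3 remains. Order the selected packets by completion of their $r$-th hop. For $1\le j\le i$, at least $i-j+1$ of the first $i$ packets arrive no earlier than $jp$. The first $r$ links work one at a time. Hence, when packet $i$ completes hop $r$,
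$$U\ge v_i:=\max_{0\le j\le i}\{u_j+r(i-j)\}.$$
The increments of $v$ now lie in $[r,p]$, and (7) becomes $U(d_i)\ge v_i+n-r$. Repeat the proof with $n-r$ in place of $n-1$ and with $f=1+(p/r-1)g$. It yields $F(r/p,b)$ in place of $F(1/p,b)$. ■

## V. Performance Evaluation

### *A. Effect of the Traffic Intensity*

The table evaluates (1) and (5) for equal routes. The entries are limiting waiting times per hop.

| $\rho$ | $\beta$ | Fixed buffering time | Optimum | Saving |
|---|---|---|---|---|
| 0.5 | 0.7 | 1.429 | 1.400 | 2.0% |
| 0.2 | 0.4 | 2.500 | 2.265 | 9.4% |
| 0.1 | 0.25 | 4.000 | 3.343 | 16.4% |
| 0.01 | 0.1 | 10.000 | 6.344 | 36.6% |

The saving is large when traffic is light and the budget is small. In its slow phase, the optimal strategy runs rounds at exactly the down-link arrival rate. It spends the rest of the budget on bursts of fewer than $n$ rounds. For $\beta=1/2$ and $\rho\to0$, formula (5) gives $1.75$, so the example in Section I is optimal in that limit.

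### *B. Effect of the Terminal Distribution*

If $H$ is uniform on $(0,c]$, then $\mathrm E[\sin\omega H]=(1-\cos\omega c)/(\omega c)\ge0$. Every nonincreasing density is a mixture of such laws and therefore satisfies (4). In particular, a fixed buffering time is asymptotically optimal for terminals spread uniformly along a line.

For terminals spread uniformly over a disc around the AP, with hop count proportional to distance, $H$ has density $2x$. Then $\mathrm E[\sin2\pi H]=-1/\pi$. A periodic buffering time is strictly better, to first order, for all $0<\rho<\beta<1$.

## VI. Conclusion

For long routes in the shared-band model studied here, a fixed buffering time is asymptotically within a factor 2 of every schedule, and this factor is tight. Whether it can be improved to first order depends only on the sine transform of the route length. For equal routes, the optimal trade-off is (5), and alternating between two buffering times attains it. In that case, neither knowing future arrivals nor lifting the simultaneous-start restriction saves more than $O(\sqrt n)$. A closed-form optimum for other route laws that violate (4) remains open.

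## Appendix A: Proof of Lemma 3

Fix a direction with positive traffic. A packet arriving in $(t_{i-1},t_i]$ waits at most
$$t_{i+D+h}-t_{i-1}\le(t_{i+h}-t_i)+(D+1)/\rho.$$
The mean number of such arrivals is proportional to $t_i-t_{i-1}$. For $s\in(i-1,i]$,
$$t_{i+h}-t_i=\int_s^{s+n'H}f(u/n')\,du+O(1).$$
By the strong law, the packet average of $t_{i+h}-t_i$ is $n\Phi(f)+O(1)$. It remains to bound the average of $D$.

Let $A_j$ be the number of requests for round $j$. By Poisson marking, these are independent Poisson variables. Their means are at most 1, because every gap is at most $1/\rho$. By periodicity, any $m$ consecutive means sum to at most $m\rho/\beta+O(n)$.

Let $Z_j$ count the packets that request a round at most $j$ and reserve one after $j$. Whatever the order of the reservations,
$$Z_j=(Z_{j-1}+A_j-1)^+.$$
A packet contributes exactly $D$ to $\sum_jZ_j$. Extend the arrivals and the periodic gaps to negative times, which can only increase $Z_j$. Then
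$$Z_j=\sup_{m\ge0}\sum_{j-m<i\le j}(A_i-1).$$

Put $\delta=(1-\rho/\beta)/2$. The mean of the last sum is nonpositive, and it is at most $-\delta m$ for all $m\ge m_0$, where $m_0=O(n)$. Writing $M_m$ for the centered sum, we have
$$Z_j\le\max_{0\le m\le m_0}M_m+\sup_{m\ge0}(M_m-\delta m).$$
Doob's inequality bounds the $L^2$ norm of the first term by $2\sqrt{m_0}$. Choose $\theta>0$ with $e^\theta-1-\theta\le\theta\delta$. Then $e^{\theta(M_m-\delta m)}$ is a supermartingale, so the second term exceeds $x$ with probability at most $e^{-\theta x}$. Hence $\mathrm E[Z_j^2]=O(n)$.

Packets arriving by $t_i$ request rounds at most $i+n$, and later arrivals do not change their reservations. Their values of $D$ therefore sum to at most $\sum_{j=1}^{i+n}Z_j+Z_{i+n}^2$. Grouped into periods, the sequence $(Z_j)$ is stationary and ergodic. Thus $Z_{i+n}^2=o(i)$, and the average of $D$ is $O(\sqrt n)$ almost surely. This proves the first claim.

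The constant profile has $\Phi=\mathrm E[H]/\beta$, which gives the upper bound in (1). Conversely, with buffering time $\tau$, a packet waits at least $(h-1)(1+\tau)$. By Lemma 1, the budget requires $1+\tau\ge(1-e^{-\rho n\mathrm E[H]})/\beta$. This gives the lower bound in (1). ■

## Appendix B: Proof of Lemma 6

We first prove a discrete inequality. Fix an integer $m\ge1$ and $\alpha,\gamma\ge0$ with $\alpha^2+\gamma^2=1$. For a binary word $\sigma_1\cdots\sigma_M$ with $B_1$ ones and $B_0$ zeros, let $\Pi$ count the pairs $i<j\le i+m$ with $\sigma_i=\sigma_j=1$. We claim that
$$\Pi+B_1\ge m\{\alpha B_1-(1-\gamma)B_0\}-m^2.\tag{11}$$

*Choice of a minimizer.* Put $\sigma_i=0$ outside $[1,M]$. Among the words that minimize $\Pi$ for the given $B_0$ and $B_1$, choose one for which $(\sigma_i\oplus\sigma_{i-m})_{i=1}^M$ is lexicographically largest. Then
$$\sigma_{i+1}\in\{\sigma_i,\sigma_{i-m}\}\qquad(1\le i<M).\tag{12}$$
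Indeed, suppose that $\sigma_{i-m}=\sigma_i\ne\sigma_{i+1}$, and exchange the letters at $i$ and $i+1$. The change in $\Pi$ is $\sigma_{i+m+1}-1$ if $\sigma_i=1$, and $-\sigma_{i+m+1}$ if $\sigma_i=0$. Neither is positive. The lexicographic sequence is unchanged before position $i$ and increases at $i$, a contradiction.

*Structure of the minimizer.* Place $\sigma_{i-m},\dots,\sigma_i$ around a circle and count the changes of letter. For $i=1$ there are at most two. By (12), inserting $\sigma_{i+1}$ between $\sigma_i$ and $\sigma_{i-m}$ adds no change. Deleting $\sigma_{i-m}$ adds none either. By induction, any $m+2$ consecutive letters ending at or before $M$ contain at most two changes.

Consider a run of $z<m$ zeros between two runs of ones. Each neighboring run has length at least $m+1-z$, unless it ends at $M$. Otherwise, three changes would occur within $m+2$ letters.

*Counting pairs.* Suppose that there are $k$ runs of ones. By the preceding paragraph, at least $k-2$ runs of zeros are each straddled by at least
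$$\tfrac12\big((m-z)^+\big)^2\ge(1-\gamma)m(m-z)-\tfrac12(1-\gamma)^2m^2=\tfrac12\alpha^2m^2-(1-\gamma)mz$$
pairs from the two neighboring runs, where $z$ is the length of the run of zeros. For a run of $y$ ones, the number of internal pairs plus $y$ equals
$$\sum_{j=1}^y\min(j,m+1)\ge\int_0^y\min(x,\alpha m)\,dx\ge\alpha my-\tfrac12\alpha^2m^2.$$
All the pairs counted are distinct. When we sum, at most two of the terms $-\alpha^2m^2/2$ are left uncancelled. This proves (11).

*Passage to functions.* Extend $g$ by zero and cover $[0,S]$ by cells of length $\ell/m$. Let the $\sigma_i$ be independent, with means equal to the cell averages of $g$. Take expectations in (11), multiply by $(\ell/m)^2$, and let $m\to\infty$. We obtain
$$\iint_{0<s'-s<\ell}g(s)g(s')\ge\ell(\alpha G+\gamma G'-G')-\ell^2.$$
Choosing $(\alpha,\gamma)$ proportional to $(G,G')$ completes the proof. ■

## References

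[1] M. Kobayashi, S. Saruwatari, and T. Watanabe, "Buffering time strategies for wireless full-duplex systems under Poisson traffic," arXiv:1611.04419, 2016.

[2] X. He and A. Yener, "On the energy-delay trade-off of a two-way relay network," *Proc. CISS*, 2008.

[3] H. Zeng and W. Chen, "Delay-energy lower bound on two-way relay wireless network coding," arXiv:1401.6275, 2014.

[4] Y.-P. Hsu, N. Abedini, N. Gautam, A. Sprintson, and S. Shakkottai, "Opportunities for network coding: To wait or not to wait," arXiv:1105.4143, 2011.

[5] J. I. Choi, M. Jain, K. Srinivasan, P. Levis, and S. Katti, "Achieving single channel, full duplex wireless communication," *Proc. ACM MobiCom*, 2010.

[6] B. Chen, Y. Qiao, O. Zhang, and K. Srinivasan, "AirExpress: Enabling seamless in-band wireless multi-hop transmission," *Proc. ACM MobiCom*, 2015.

[7] G. Lu, N. Sadagopan, B. Krishnamachari, and A. Goel, "Delay efficient sleep scheduling in wireless sensor networks," *Proc. IEEE INFOCOM*, 2005.

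[8] S. Antoniuk, A. Dudek, and A. Ruciński, "Powers of Hamiltonian cycles in randomly augmented Dirac graphs—the complete collection," *J. Graph Theory*, 2023.

[9] J. Mallet-Paret and H. L. Smith, "The Poincaré–Bendixson theorem for monotone cyclic feedback systems," *J. Dynamics and Differential Equations*, 1990.

[10] C. N. Likos, A. Lang, M. Watzlawek, and H. Löwen, "Criterion for determining clustering versus reentrant melting behavior for bounded interaction potentials," *Phys. Rev. E*, 2001.

[11] J. F. C. Kingman, "Some inequalities for the queue GI/G/1," *Biometrika*, 1962.
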